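# Tensor-train ranks by repeated row substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof that a tensor over any field has a tensor-train decomposition whose ranks equal the ranks of its unfolding matrices. Each unfolding is expressed through a basis of its own rows, and the resulting identities are substituted into one another. The bases are chosen independently, no auxiliary lemma is needed, and the cores are read off without further computation. The substitution idea comes from the theory of weighted automata; the contribution is a reduced form of the argument.

## 1. Introduction

Let $A(i_1,\dots,i_d)$, with $d\ge 2$ and $1\le i_k\le n_k$, be a tensor over a field $F$. Its *canonical rank* is the least $R$ for which

$$A(i_1,\dots,i_d)=\sum_{s=1}^{R}u_1(i_1,s)\cdots u_d(i_d,s). \tag{1}$$

A *tensor-train (TT) decomposition* with *compression ranks* $r_1,\dots,r_{d-1}$ is an identity

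$$A(i_1,\dots,i_d)=\sum_{\alpha_1,\dots,\alpha_{d-1}}G_1(i_1,\alpha_1)\,G_2(\alpha_1,i_2,\alpha_2)\cdots G_d(\alpha_{d-1},i_d), \tag{2}$$

in which $\alpha_k$ runs over a set of $r_k$ elements. The arrays $G_k$ are the *cores*. Empty sums are zero, so the zero tensor has a decomposition with all $r_k=0$.

The main theorem of Oseledets [1], stated there without proof, says that each $r_k$ can be taken equal to the rank of the corresponding unfolding matrix. A proof appears in [2], and versions of the result were known earlier for quantum states [3] and branching programs [4].

We prove the theorem by applying one matrix identity $d-1$ times. The device of choosing basis rows and expanding their one-index extensions is borrowed from the proof of the Carlyle–Paz–Fliess theorem on weighted automata [5, 6], in the form found in [7]. The closest proof for tensors that we know is [8, Lemma 2.5], which uses the same device with recursively nested sets of rows. Section 4 lists the steps saved.

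## 2. Obtaining the compression ranks

For $1\le k\le d-1$, the *unfolding* $A_k$ is the matrix with entries $A(p,q)$, where $p=(i_1,\dots,i_k)$ labels the rows and $q=(i_{k+1},\dots,i_d)$ labels the columns.

**Theorem 1.** *Every tensor $A$ over a field has a decomposition (2) with $r_k=\operatorname{rank}A_k$ for all $k=1,\dots,d-1$.*

*Proof.* For each $k$, choose $\operatorname{rank}A_k$ rows of $A_k$ that span all its rows, and let $I_k$ be the set of their labels. Then there are coefficients $C_k(p;\alpha)$ such that

$$A(p,q)=\sum_{\alpha\in I_k}C_k(p;\alpha)\,A(\alpha,q)\qquad\text{for all }p,q. \tag{3}$$

Apply (3) for $k=1,2,\dots,d-1$, each time to the one remaining factor $A$. The first step takes $p=i_1$. Step $k\ge2$ takes $p=(\alpha_{k-1},i_k)$, which is a $k$-tuple because $\alpha_{k-1}\in I_{k-1}$ is a $(k-1)$-tuple. This gives

$$
\begin{aligned}
A(i_1,\dots,i_d)
&=\sum_{\alpha_1}C_1(i_1;\alpha_1)\,A(\alpha_1,i_2,\dots,i_d)\\
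&=\sum_{\alpha_1,\alpha_2}C_1(i_1;\alpha_1)\,C_2(\alpha_1,i_2;\alpha_2)\,A(\alpha_2,i_3,\dots,i_d)\\
&\;\;\vdots\\
&=\sum_{\alpha_1,\dots,\alpha_{d-1}}C_1(i_1;\alpha_1)\cdots C_{d-1}(\alpha_{d-2},i_{d-1};\alpha_{d-1})\,A(\alpha_{d-1},i_d).
\end{aligned}
\tag{4}
$$

The last line is (2), with $\alpha_k$ running over the $\operatorname{rank}A_k$ elements of $I_k$. ∎

These ranks cannot be lowered. In any decomposition (2), summing over all the $\alpha_j$ except $\alpha_k$ writes $A_k$ as a sum of $r_k$ matrices of rank at most one. Hence $r_k\ge\operatorname{rank}A_k$.

**Example.** Let $A=i_1+\dots+i_d$, with the indices relabelled so that $i_k\in\{0,1\}$. Write $|p|$ for the sum of the entries of $p$. Let $I_k$ consist of the zero tuple and any one tuple with a single $1$. Then (3) holds with coefficients $(1-|p|,\ |p|)$, and (4) reads

$$i_1+\dots+i_d=\begin{pmatrix}1-i_1& i_1\end{pmatrix}\prod_{k=2}^{d-1}\begin{pmatrix}1-i_k& i_k\\ -i_k&1+i_k\end{pmatrix}\begin{pmatrix}i_d\\ 1+i_d\end{pmatrix}.$$

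The position of the $1$ can be chosen afresh for each $k$, so the sets $I_k$ need not be nested.

## 3. Bounds from the canonical rank

For completeness we also derive the estimates that accompany the main theorem in [1]. Their proofs are standard. Over $\mathbb R$ or $\mathbb C$, we take the *effective rank* of $A$ to mean its border rank: the least $R$ such that $A$ is a limit of tensors of canonical rank at most $R$.

**Theorem 2.** *Let $R$ be the canonical rank of $A$ or, over $\mathbb R$ or $\mathbb C$, its effective rank. For every splitting of the indices into row and column indices, the resulting matrix has rank at most $R$. In particular, the ranks in Theorem 1 satisfy $r_k\le R$.*

*Proof.* Under any splitting, each term of (1) is a matrix of rank at most one. So all minors of order $R+1$ vanish for a tensor of canonical rank at most $R$. Minors are continuous, so they also vanish for a limit of such tensors. ∎

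**Theorem 3.** *Let $R$ be as in Theorem 2, and let all $n_k\le n$. Then $A$ has a decomposition (2) with at most*

$$(d-2)nR^2+2nR$$

*parameters. If the interior cores may be stored with Tucker factors, then $(d-2)R^3+dnR$ parameters suffice.*

*Proof.* We may assume $A\neq0$. By Theorems 1 and 2, we can take the two end cores to have at most $nR$ entries each and the other cores at most $nR^2$ each. This is the first bound.

For $2\le k\le d-1$, apply Theorem 2 with $i_k$ as the only row index. It gives a set $S_k$ of at most $R$ values of $i_k$, and coefficients $U_k$, such that

$$A(\dots,i_k,\dots)=\sum_{s\in S_k}U_k(i_k,s)\,A(\dots,s,\dots).$$

Substituting these identities in turn, we obtain

$$A(i_1,\dots,i_d)=\sum_{s_2,\dots,s_{d-1}}U_2(i_2,s_2)\cdots U_{d-1}(i_{d-1},s_{d-1})\,B(i_1,s_2,\dots,s_{d-1},i_d),$$

where $B$ is the subtensor of $A$ with $s_k\in S_k$. The unfoldings of $B$ are submatrices of those of $A$, so they have rank at most $R$. Theorem 1 therefore represents $B$ with at most $(d-2)R^3+2nR$ parameters. The factors $U_k$ add at most $(d-2)nR$. ∎

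## 4. Comparison of the proofs

The other proofs known to us coordinate the choices at successive values of $k$, prove a lemma relating them, or first pass to a larger matrix. Table 1 lists these steps, none of which occurs in Section 2.

| Method | Steps not needed here |
|---|---|
| Successive factorization [2] | Form a new remainder tensor at each step, and prove that its unfolding ranks are bounded by those of $A$. |
| Nested subspaces [9], [10, Lemma 2]; for trees, [11, Proposition 3.1] | Prove $\operatorname{col}A_k\subseteq\operatorname{col}A_{k-1}\otimes F^{n_k}$, then express each basis through the previous one to obtain the cores. |
| Nested rows [8, Definition 2.4 and Lemma 2.5] | Construct $I_k$ recursively among the extensions of $I_{k-1}$, bound its size, and rescale the last core. |
| Weighted automata [5, 6, 7] | Extend $A$ to words of all lengths, realize its Hankel matrix by square transition matrices, and extract blocks of sizes $r_{k-1}\times r_k$. |

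Table 1: Steps saved by direct substitution.

The saving has a single cause. After each use of (3), the remaining factor is again an entry of the original tensor, and the next identity already holds for every row of the next unfolding. So there is no compatibility condition to check. Linear algebra is used only to write down (3); the rest is distributivity.

The decomposition (4) itself is known. For $A\ne0$, choose $r_k$ columns $J_k$ such that $A_k(I_k,J_k)$ is nonsingular. Restricting (3) to these columns gives

$$C_k=A_k(:,J_k)\,A_k(I_k,J_k)^{-1},$$

and (4) becomes the TT-cross formula [12]. Its exactness without nested index sets is recorded in [13, Theorem 2] and [14]. The proof in Section 2 needs neither the column sets nor the inverses.

The gain is largest over the first two methods in Table 1. Over the last two it is modest: they rest on the same idea, and we claim only to have removed the constructions that surround it.
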